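\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\vote}{\mathrm{vote}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{A Short Proof of the Optimal Bounds for Learning\\
Joint Alignments with a Faulty Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the joint alignment problem, $n$ unknown labels in $\Z_k$ must be found, up to a common
shift, from queries to their pairwise differences. Each answer is correct with probability
$\frac1k+\delta$ and is otherwise a uniformly random wrong value. Larsen, Mitzenmacher and
Tsourakakis determined the non-adaptive query complexity of this problem: it is
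$\Theta(\frac{n\log n}{k\delta^2})$ for $\delta\le\frac1{2k}$ and $\Theta(\frac{n\log n}{\delta})$
for larger $\delta$, under mild conditions on $k$ and $\delta$. We give a short, self-contained
proof of their upper and lower bounds that treats both regimes at once. The upper bound uses one
voting lemma twice. The lower bound comes down to two uses of the Cauchy--Schwarz inequality, and
needs neither a reverse Chernoff bound nor an independent set in the query graph. It also gives
more: an algorithm with too few queries succeeds with probability at most $\exp(-n^{1-o(1)})$,
for every $k$ and every $0<\delta\le 1/4$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Joint alignment models tasks such as finding the orientations of many images of one object when
only unreliable comparisons of two images are available. Formally, every node of
$V=\{1,\dots,n\}$ has a hidden label $g(v)\in\Z_k=\{0,\dots,k-1\}$, where $k\ge 2$ and
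arithmetic on labels is modulo $k$. A query to the pair $\{x,y\}$ returns
\begin{equation}
\label{eq:model}
\tilde f(x,y)=g(x)-g(y)+\eta_{xy}.
\end{equation}
No pair may be queried twice. The noise values of distinct pairs are independent, and for a bias
$0<\delta\le 1/4$ they satisfy
\begin{equation}
\label{eq:noise}
\Pr[\eta_{xy}=0]=p:=\frac1k+\delta,
\qquad
\Pr[\eta_{xy}=i]=q:=\frac1k-\frac{\delta}{k-1}\quad(i\neq0).
\end{equation}
We set $\tilde f(y,x)=-\tilde f(x,y)$ and $\eta_{yx}=-\eta_{xy}$, so that \eqref{eq:model} and
\eqref{eq:noise} hold for both orders of a pair. An algorithm \emph{succeeds} if it outputs $g$
plus a constant, and its success probability is the minimum over all $g$. It is
\emph{non-adaptive} if it selects all its queries before it sees any answer.

\spara{Related Work.}
The theorem we reprove is due to Larsen, Mitzenmacher and Tsourakakis
\cite[Theorems 2.6 and 2.7]{LMT}. Let $k\le n^{o(1)}$, and put $T=\frac{n\log n}{k\delta^2}$ if
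$\delta\le\frac1{2k}$ and $T=\frac{n\log n}{\delta}$ otherwise. They show that a deterministic
non-adaptive algorithm succeeds with high probability using $O(T)$ queries and time, and that
any non-adaptive algorithm with $o(T)$ queries succeeds with probability at most
$\exp(-n^{\Omega(1)})$. In the regime $\delta\le\frac1{2k}$, the first statement assumes
$\delta\ge(\lg n/nk)^{1/4}$ and the second assumes $\delta\ge n^{-1/4}$. Their proof rests on
two-sided tail estimates, derived separately in the two regimes, with a reverse Chernoff bound
for small $\delta$. Their lower bound then extracts an independent set of low-degree nodes,
shows by a Chernoff bound that many of these nodes are ambiguous, and counts the labelings that
are at least as likely as the true one.

Earlier, Chen and Cand\`es \cite{CC} found the threshold for random query graphs and attained it
with the projected power method. Cifuentes and Li \cite{CL} recently analyzed a semidefinite
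relaxation in that setting. Necessary conditions for recovery on general graphs were given by
Abbe, Bandeira, Bracher and Singer \cite{ABBS} for $k=2$, and by Chen, Suh and Goldsmith
\cite{CSG} for general alphabets. These conditions say when the error probability cannot vanish,
whereas \cite{LMT} makes the success probability exponentially small.

Several of our ingredients are borrowed. From \cite{LMT} we keep the seed set, the plurality
votes, the hard distribution, and the idea of defeating maximum likelihood by changing a single
label. Correcting a rough labeling with fresh observations is a familiar device in community
detection, see e.g.\ \cite{AS}. Lemma~\ref{lem:tie} is a standard $\chi^2$ change of measure
(cf.\ \cite[Chapter 2]{Tsy}). Lemma~\ref{lem:finner} is a special case of Finner's inequality
\cite{Fin}, and is also known as the product bound for read-$2$ families \cite{GLSS}. We prove
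all three of our lemmas from scratch.

\spara{Our Results.}
We prove both halves of the theorem of \cite{LMT}, as Theorems~\ref{thm:upper} and
\ref{thm:lower}. The main simplification is in the lower bound. Maximum likelihood succeeds only
if every node passes a local test, and each query takes part in at most two of these tests. So
the chance of passing them all is at most the square root of what it would be for independent
tests, and no nodes have to be selected or counted. This removes the conditions on $k$ and
$\delta$ and improves $\exp(-n^{\Omega(1)})$ to $\exp(-n^{1-o(1)})$. The exponent is best
possible for $k\le n$, as a blind guess succeeds with probability $k^{1-n}$.

For the upper bound, we allow the voters' own labels to be wrong, so that one lemma covers both
rounds of voting. We need only three quarters of the seeds to be correct. This covers
$\delta\ge(\lg n/nk)^{1/4}$ exactly as stated, while the argument in \cite{LMT} is carried out
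for $\delta=\Omega((\lg n/nk)^{1/4})$ with an unspecified constant.

\section{Proposed Method}
\label{sec:prop}

\subsection{Preliminaries}
\label{sec:prelim}

Note that $p\le 3/4$, $q>0$ and $p-q\ge\delta$. Both bounds are governed by the single parameter
\[
\lambda=\frac{\delta^2}{p}.
\]
The two regimes appear only when we translate back: from $p=\frac1k+\delta$ we get
\begin{equation}
\label{eq:regimes}
\tfrac23k\delta^2\le\lambda\le k\delta^2\quad\text{if }\delta\le\tfrac1{2k},
\qquad\qquad
\tfrac13\delta\le\lambda\le\delta\quad\text{if }\delta\ge\tfrac1{2k}.
\end{equation}
Thus $T=\Theta(n\log n/\lambda)$ in both. The lower bound uses the following two inequalities,
which we prove in Section~\ref{sec:ineq}.

\begin{lemma}
\label{lem:tie}
Among $d\ge0$ independent noise values, the value $1$ occurs at least as often as the value $0$
with probability at least $\frac14e^{-4\lambda d}$.
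\end{lemma}

\begin{lemma}[Finner]
\label{lem:finner}
Let $X_1,\dots,X_r$ be independent random variables with finite ranges. Let $F_1,\dots,F_\ell$ be
non-negative functions of them, such that each $X_j$ is an argument of at most two of the
functions. Then $\E\big[\prod_vF_v\big]\le\prod_v\sqrt{\E[F_v^2]}$.
\end{lemma}

\subsection{Upper bound - Proposed Algorithm}
\label{sec:upper}

Suppose the nodes $u$ of a set $A$ carry tentative labels $h(u)$. For $v\notin A$, let
$\vote(v,A)$ be the most frequent of the values $h(u)+\tilde f(v,u)$, $u\in A$, with ties broken
by any fixed rule. We say that $h$ has \emph{advantage} $\gamma\in(0,1]$ on $A$ if the errors
$e_u=h(u)-g(u)$, $u\in A$, are independent (they may be constants) and
\[
\sum_{u\in A}\big(\Pr[e_u=0]-\Pr[e_u=i]\big)\ge\gamma|A|\qquad\text{for all }i\ne0.
\]

\begin{lemma}[Voting with imperfect labels]
\label{lem:vote}
If $h$ has advantage $\gamma$ on $A$ and is independent of $(\eta_{vu})_{u\in A}$, then
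$\Pr[\vote(v,A)\ne g(v)]\le k\exp(-\gamma^2\lambda|A|/8)$.
\end{lemma}

\begin{proof}
Node $u$ votes for $g(v)+e_u+\eta_{vu}$, and
$\Pr[e_u+\eta_{vu}=j]=q+(p-q)\Pr[e_u=j]\le p$ for every $j$. Fix $i\neq0$. Let $Y_u$ be $1$ if
$u$ votes for $g(v)+i$, $-1$ if it votes for $g(v)$, and $0$ otherwise. The $Y_u$ are
independent, $\E[Y_u^2]\le2p$, and $\sum_u\E[Y_u]\le-\gamma\delta|A|$. Take
$\theta=\gamma\delta/(4p)\le1$. As $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\Pr\Big[\sum_uY_u\ge0\Big]\le\prod_u\E[e^{\theta Y_u}]
\le\exp\big((-\theta\gamma\delta+2p\theta^2)|A|\big)=\exp(-\gamma^2\lambda|A|/8).
\]
The vote returns $g(v)$ unless $\sum_uY_u\ge0$ for one of the $k-1$ choices of $i$.
\end{proof}

Shifting $g$ changes no answer, so we may assume $g(n)=0$. Algorithm~\ref{alg:main} splits the
other nodes into two halves. Each half prepares a set of seeds, and these seeds label the
opposite half.

\begin{algorithm}[h]
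\caption{\label{alg:main} Joint alignment by two rounds of voting}
\begin{algorithmic}
\STATE Set $\hat g(n)=0$ and $m=\lceil96\ln n/\lambda\rceil$. Split $V\setminus\{n\}$ into
$V_1,V_2$ with sizes differing by at most $1$.
\FOR{$j=1,2$}
\STATE Split $V_j$ into a set $S$ of $m$ seeds and the remainder $B$.
\STATE (a) For $b\in B$, set $h(b)=\tilde f(b,n)$.
\STATE (b) For $s\in S$, set $h(s)=\vote(s,B)$.
\STATE (c) For $v\in V_{3-j}$, set $\hat g(v)=\vote(v,S)$.
\ENDFOR
\STATE Output $\hat g$.
\end{algorithmic}
\end{algorithm}

Assume for now that $|B|\ge n/3$, and consider one pass of the loop. Its three steps use disjoint
sets of pairs. After step (a) the errors on $B$ are the noise values $\eta_{bn}$, so $h$ has
advantage $\delta$ on $B$. By Lemma~\ref{lem:vote}, each seed is mislabeled in step (b) with
probability at most $\varepsilon=k\exp(-\delta^2\lambda n/24)$. By Markov's inequality, at most
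$m/4$ seeds are mislabeled, except with probability $4\varepsilon$. Condition on any answers in
steps (a) and (b) for which this is so. Then $h$ is constant and has advantage
$\frac34-\frac14=\frac12$ on $S$. By Lemma~\ref{lem:vote} again, each node is mislabeled in step
(c) with probability at most $k\exp(-\lambda m/32)\le k/n^3$. A union bound over the nodes and
the two passes gives
\begin{equation}
\label{eq:failure}
\Pr[\hat g\ne g]\le8k\exp(-\delta^2\lambda n/24)+k/n^2 .
\end{equation}

The sets $S$ and $B$ do not depend on the answers, so the algorithm is non-adaptive. Every pair
it uses contains node $n$ or a seed, so it makes $O(nm)$ queries. With one array of $k$ counters,
whose touched entries are reset after each vote, it runs in time $O(nm+k)$.

\begin{theorem}
\label{thm:upper}
Let $k\le n^{o(1)}$. Algorithm~\ref{alg:main} is deterministic and non-adaptive. It succeeds with
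probability $1-n^{-\Omega(1)}$, and its number of queries and running time are
\begin{itemize}
\item $O(\frac{n\log n}{k\delta^2})$, when $(\lg n/nk)^{1/4}\le\delta\le\frac1{2k}$;
\item $O(\frac{n\log n}{\delta})$, when $\frac1{2k}\le\delta\le\frac14$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:regimes}, $\delta^2\lambda$ is at least $\frac23k\delta^4$ in the first case and at
least $\delta^3/3\ge n^{-o(1)}$ in the second. So in both, $\delta^2\lambda n\ge\frac23\ln n$ for
large $n$. Since $\lambda^2\ge\delta^2\lambda$, this gives $m=O(\sqrt{n\log n})$, and hence
$|B|\ge n/3$ for large $n$. Now \eqref{eq:failure} is at most $8kn^{-1/36}+k/n^2=n^{-\Omega(1)}$,
and the cost is $O(nm)=O(n\log n/\lambda)$.
\end{proof}

In the second case, and in the first as soon as $\delta\ge3(\lg n/nk)^{1/4}$, we have
$\delta^2\lambda n\ge54\ln n$ for large $n$. The failure probability \eqref{eq:failure} is then
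$O(1/n)$.

\subsection{Lower bound}
\label{sec:lower}

The matching lower bound follows from an explicit inequality that holds for all parameters.

\begin{theorem}
\label{thm:lower}
Let $n,k\ge2$ and $0<\delta\le1/4$. A non-adaptive, possibly randomized, algorithm that makes at
most $t$ queries has success probability at most
\begin{equation}
\label{eq:lower}
\exp\Big(-\frac{n-1}{16}\,e^{-8\lambda t/(n-1)}\Big).
\end{equation}
In particular, its success probability is at most $\exp(-n^{1-o(1)})$ if $\delta\le\frac1{2k}$
and $t=o(\frac{n\log n}{k\delta^2})$, or if $\delta\ge\frac1{2k}$ and
$t=o(\frac{n\log n}{\delta})$.
\end{theorem}

In both special cases $\lambda t=o(n\log n)$ by \eqref{eq:regimes}, so it remains to prove
\eqref{eq:lower}. Let $\Alg$ be the algorithm.

\spara{Hard Distribution.}
Draw $g$ uniformly from the set $G$ of labelings with $g(n)=0$, independently of the noise. It
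suffices to bound the average success probability for each fixed outcome of the coins of $\Alg$.
So $\Alg$ queries a fixed set $E$ of at most $t$ pairs. Every labeling is a shift of exactly one
member of $G$, so we may assume that $\Alg$ outputs a member of $G$, and that success means
outputting $g$.

\spara{The Best Decoder.}
For $h\in G$, let $a(h)$ count the pairs $\{x,y\}\in E$ with $\tilde f(x,y)=h(x)-h(y)$. The
posterior probability of $h$ is proportional to $p^{a(h)}q^{|E|-a(h)}$, which increases with
$a(h)$. Hence any rule that outputs a maximizer of $a$ is optimal, and we may replace $\Alg$ by
the rule $\Alg^*$ that outputs the lexicographically last maximizer.

\spara{Success Probability of $\Alg^*$.}
For $v<n$, let $d_v$ be the degree of $v$ in $E$, and let $N_v(i)$ be the number of its neighbors
$u$ with $\eta_{vu}=i$. Call $v$ \emph{loose} if $g(v)\ne k-1$ and $N_v(1)\ge N_v(0)$. The label
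$g(v)$ is uniform and independent of the noise, so Lemma~\ref{lem:tie} gives
\[
\Pr[v\text{ is loose}]\ge\tfrac12\cdot\tfrac14e^{-4\lambda d_v}.
\]
If $v$ is loose, then raising $g(v)$ by one gives a lexicographically later labeling $g'\in G$
with $a(g')-a(g)=N_v(1)-N_v(0)\ge0$. So $\Alg^*$ succeeds only if no node is loose.

Let $F_v$ be the indicator that $v$ is not loose. It is a function of $g(v)$ and of the noise on
the pairs of $E$ that contain $v$. Each label is thus an argument of one $F_v$, and each noise
value of at most two. By Lemma~\ref{lem:finner},
\[
\Pr[\Alg^*\text{ succeeds}]\le\E\Big[\prod_{v<n}F_v\Big]
\le\prod_{v<n}\Big(1-\tfrac18e^{-4\lambda d_v}\Big)^{1/2}
\le\exp\Big(-\frac1{16}\sum_{v<n}e^{-4\lambda d_v}\Big).
\]
Since $\sum_{v<n}d_v\le2t$, convexity shows that the last sum is at least
$(n-1)e^{-8\lambda t/(n-1)}$. This proves \eqref{eq:lower}. \qed

\subsection{The Two Inequalities}
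\label{sec:ineq}

Both lemmas of Section~\ref{sec:prelim} follow from the Cauchy--Schwarz inequality.

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
Let $P$ be the joint law of the $d$ noise values, and let $U$ be the uniform law on $\Z_k^d$. Let
$D$ be the set of vectors with at least as many ones as zeros. Exchanging the symbols $0$ and $1$
shows that $U(D)\ge\frac12$. By Cauchy--Schwarz,
\[
\frac14\le U(D)^2\le P(D)\sum_{x\in\Z_k^d}\frac{U(x)^2}{P(x)}
=P(D)\Big(\frac1{k^2p}+\frac{k-1}{k^2q}\Big)^d .
\]
Substituting $\frac1k=p-\delta$ and $q=\frac{1-p}{k-1}$, the expression in parentheses becomes
\[
\frac{(p-\delta)^2}{p}+\frac{(1-p+\delta)^2}{1-p}=1+\frac{\delta^2}{p(1-p)}
\le1+4\lambda\le e^{4\lambda}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finner}]
We use induction on $r$, the case $r=0$ being an equality. Write $\E_r$ for the average over
$X_r$ alone, and put $H_v=\sqrt{\E_r[F_v^2]}$. If $X_r$ is not an argument of $F_v$, then
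$H_v=F_v$. Cauchy--Schwarz, applied to the at most two remaining factors, gives
$\E_r\big[\prod_vF_v\big]\le\prod_vH_v$. The functions $H_v$ of $X_1,\dots,X_{r-1}$ satisfy the
hypothesis of the lemma, and $\E[H_v^2]=\E[F_v^2]$. Taking expectations and applying the
induction hypothesis finishes the proof.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The optimal bounds of \cite{LMT} follow from one exponential moment estimate and two uses of
Cauchy--Schwarz, with $n\log n/\lambda$ as the query complexity in both regimes. Our lower bound
relies on the query graph being independent of the noise, so it does not address the question,
raised in \cite{LMT}, of whether adaptive queries help. It also applies to arbitrarily small
$\delta$, and it would be interesting to know how far below $(\lg n/nk)^{1/4}$ it can be matched
by an algorithm whose running time is linear in its number of queries.

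\end{document}
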